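# Parity and Saturation in Belief Networks with Unbiased Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zonoset kernel is the stochastic map computed by one layer of sigmoid units. We ask which distributions on $n$ bits such a kernel can produce from $m$ fair coins. We show that $2n$ coins produce the uniform distribution on strings of even parity, up to a polynomially small error in total variation, and that $n-1$ coins are necessary. The construction also gives the central Hamming slices and a large class of exchangeable distributions. We then show that the model stops growing at polynomial width. Anything produced from any number of coins is produced within error $\varepsilon$ from $4n^2/\varepsilon^2$ coins, and about $n^{4/3}$ coins can be necessary. We deduce that the maximal Kullback–Leibler approximation error is $n-\Theta(\log n)$ bits for every $m\ge1$.

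## 1 Introduction

A directed layer of a deep belief network, with $m$ binary inputs and $n$ binary outputs, acts on probability vectors by the stochastic matrix
$$K_{W,B}(h,v)=\frac1{Z_h}\exp\big((hW+B)v\big),\qquad h\in\{0,1\}^m,\ v\in\{0,1\}^n,$$
where $W\in\mathbb R^{m\times n}$ and $B\in\mathbb R^n$. Montúfar and Morton [1] call this matrix a *zonoset kernel* and its rows a *zonoset tuple*. They write $\mathcal K_{m,n}$ for the set of these kernels. For the uniform input $u$, the output $u\cdot K_{W,B}$ is the mean of the tuple.

They plot $u\cdot\mathcal K_{1,2}$ and study $u\cdot\mathcal K_{m,n}$ through *strong modes*, states at least as probable as all their neighbours together. They obtain $2^m$ strong modes when $4\lceil m/3\rceil\le n$, and one more for each further hidden unit [1, Proposition 14]. This rests on a zonoset that generates four-bit parity from three hidden units [2]. If the hidden units may have arbitrary biases, then $2^{n-1}-1$ of them give a universal approximator [3]. We ask what becomes of the unbiased model as $m$ grows.

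**Definition 1.** Let $\mathcal U_{n,m}$ be the closure of $u\cdot\mathcal K_{m,n}$, and let $\mathcal U_{n,\infty}$ be the closure of $\bigcup_m\mathcal U_{n,m}$.

The usual test case is the *parity distribution* $\pi_n$, which is uniform on the strings with an even number of ones. A mixture of products needs $2^{n-1}$ components to represent it [4], while a restricted Boltzmann machine (RBM) approximates it with $O(n^2)$ hidden units [5]. For one directed layer with independent inputs we know of no earlier subexponential bound, even with biases. Parity can be sampled with XOR gates [6], and local samplers for symmetric distributions have been studied in detail [7, 8]. A sigmoid unit, however, is increasing or decreasing in each input and cannot compute an XOR.

We prove the following.

- The model $\mathcal U_{n,2n}$ approximates parity and the central Hamming slices. It also approximates every distribution near the middle slice that is invariant under permutations and complementation (Theorem 8).
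- Every element of $\mathcal U_{n,\infty}$ is within $2n/\sqrt m$ of $\mathcal U_{n,m}$. A linear number of hidden units does not suffice for a small constant error (Theorem 9).
- In the worst case, infinitely many unbiased hidden units improve on a single one by only $O(\log n)$ bits (Theorem 10).

Section 2 gives two elementary obstructions. Section 3 develops the constructions, and Section 4 applies them to approximation errors. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Means of zonoset tuples

We identify bits with signs by $0\mapsto-1$ and $1\mapsto+1$. The *weight* $|v|$ is the number of entries $+1$. Independent uniform bits are called *coins*. We write $d$ for total variation distance, and $c,C$ for positive absolute constants. After an affine change of parameters, a zonoset kernel reads
$$K(x,v)=\prod_{i=1}^n\frac{1+v_i\tanh\big((xA+b)_i\big)}2,\qquad x\in\{\pm1\}^m. \tag{1}$$
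Appending a zero row to $A$ shows that $\mathcal U_{n,m}\subseteq\mathcal U_{n,m+1}$. Scaling the parameters shows that $\mathcal U_{n,m}$ contains the joint law of any $n$ linear threshold functions of $m$ coins.

A distribution is *exchangeable* if it is invariant under permutations of the coordinates. It is then determined by the law of its weight. We put $q^-(v)=q(-v)$.

**Proposition 2.**

1. Every $q\in\mathcal U_{n,\infty}$ satisfies $d(q,q^-)\le\sum_i|\mathbb E_qv_i|$. In particular, $d(\pi_n,\mathcal U_{n,\infty})\ge1/(2n+2)$ for odd $n\ge3$.
2. If $d(\pi_n,\mathcal U_{n,m})<1/6$, then $m\ge n-1$.

The support of $\pi_n$ is much easier to obtain than its probabilities.

**Example 3.** Let $n$ be even. Take coins $h\in\{0,1\}^n$ and an integer $k$ whose binary digits are $\lceil\log_2n\rceil$ further coins. Let unit $i$ be on when $h_i-\frac12+|h|-2k>0$. The output is $h$ if $|h|=2k$, and a constant string otherwise. So its support consists of exactly the even strings, all of which are strong modes. But the two constant strings carry all except $O(1/n)$ of the mass.

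## 3 Combinatorics of kernels with uniform input

### 3.1 Hiding threshold functions among coins

Let $S$ count the ones among some coins, and let $V$ be an integer. The threshold functions $[V-S>j]$, $0\le j<L$, add up to $V-S$ whenever $0\le V-S\le L$. Such functions form the first layer of the classical depth-two circuits for symmetric functions [9]. Appending them to the coins gives a string of weight exactly $V$. However, it contains $L\gg\sqrt n$ sorted bits, so it is far from exchangeable. We conceal the positions of these bits and then their order.

**Lemma 4.** Let $a\ge2$ be a power of two. There are integer-valued linear functions $I_1,\dots,I_a$ of coins $s,s'\in\{\pm1\}^{a-1}$ with the following properties.

- Exactly one of them, $I_J$, vanishes, and $J$ is uniformly distributed.
- The signs of the others are the entries of $s$, in some order.
- This order and $J$ are jointly independent of $s$.

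Let $z=\operatorname{sgn}\Lambda$ be any threshold function, possibly depending on $s$. For small $\delta>0$, the threshold functions $\operatorname{sgn}(I_i+\delta\Lambda)$ output $z$ at position $J$ and the entries of $s$ elsewhere. We call these $a$ outputs a *slot*, with *token* $z$ and *data coins* $s$.

Now fix powers of two $a\ge\ell=2^r\ge2$, with
$$G=\lfloor n/(a\ell)\rfloor\ge2,\qquad L=G\ell.$$
Arrange $aL$ visible units into $G$ groups of $\ell$ slots, and index the slots of each group by $k\in\{0,1\}^r$. Each remaining visible unit copies a data coin of its own. The number $S$ of ones among all data coins has law $\mathrm{Bin}(n-L,\frac12)$.

Let $U$ be an affine function of at most $L$ further coins. Give group $g$ an affine function $\theta_g$ on $\{0,1\}^r$ and its own coins $y_g\in\{0,1\}^r$. The token of slot $k$ in group $g$ is $+1$ exactly when
$$\theta_g(k\oplus y_g)>S+U. \tag{2}$$
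For fixed $k$ the vector $k\oplus y_g$ is affine in $y_g$, so (2) is a threshold function. The mask $y_g$ is a random digital shift, a simple form of the scrambling used in quasi-Monte Carlo methods [10]. It permutes the tokens of the group. Hence the output has weight
$$S+\sum_{g=1}^Gt_g(S+U),\qquad\text{where }t_g(\xi)=\#\{k:\theta_g(k)>\xi\}. \tag{3}$$

**Proposition 5.** Let $\omega\ge1$. Suppose that the numbers $t_g(S+U)$, $g=1,\dots,G$, differ by at most one whenever $|S-\mathbb ES|\le\omega\sqrt n$. Let $p$ be the exchangeable distribution whose weight is distributed as (3). Then
$$d(p,\mathcal U_{n,2n})\le2e^{-2\omega^2}+C\omega\eta,\qquad\text{where }\eta^2=\frac{G^2}n+\frac{G\ell^2}{a^2}+\frac\ell a.$$

### 3.2 Merging hidden units

Let $K$ be any stochastic kernel with inputs in $\{\pm1\}^M$, and let $q=u\cdot K$. Choose a map $\varphi:[M]\to[m]$ and signs $\sigma\in\{\pm1\}^M$ independently and uniformly. Let $q'$ be the output distribution when the input is $x_j=\sigma_js_{\varphi(j)}$ for $m$ coins $s$. If $K$ is a zonoset kernel, this replaces the rows of $A$ by $m$ signed sums of rows, so $q'\in u\cdot\mathcal K_{m,n}$.

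**Lemma 6.** Let $q(v)>0$, $\lambda\ge\max\{1,\ln(1/q(v))\}$ and $m\ge2\lambda^2$. Then
$$\mathbb E\,q'(v)=q(v),\qquad\operatorname{Var}q'(v)\le\frac{16\lambda^2}m\,q(v)^2.$$

Random merging with signs appears in Peres's work on noise stability [11]. Klartag and Regev [12] used hypercontractivity, as we do, to show that random subspaces sample small sets accurately. The regularity lemma and central limit theorem of Gopalan, O'Donnell, Wu and Zuckerman [13] already indicate that only polynomially many inputs to a system of halfspaces matter individually. Lemma 6 gives a quadratic bound without using the form of the kernel.

In the other direction, let $A$ be a random $M\times n$ matrix with orthonormal columns. The fourth cumulant tensor of $xA$ has squared norm at least of order $n^4/M^3$. At $M\approx n^{4/3}$ this tensor can still be read from the visible distribution.

**Proposition 7.** There are $c,\varepsilon_1>0$ such that, for large $n$ and $M=\lceil n^{4/3}\rceil$, the model $\mathcal U_{n,M}$ contains $e^{cMn}$ distributions at pairwise distance at least $\varepsilon_1$.

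## 4 Expressive power and approximation errors

Suitable thresholds in Proposition 5 give the following approximate submodels.

**Theorem 8.**

1. $d(\pi_n,\mathcal U_{n,2n})=O(n^{-1/6}\log^2n)$.
2. The same bound holds for the uniform distribution on $\{v:|v|=w\}$, for every integer $w$ with $|w-n/2|\le\sqrt{n\ln n}$.
3. If $p$ is exchangeable, $p=p^-$, and all weights in its support are within $\omega\sqrt n$ of $n/2$, then
$$d(p,\mathcal U_{n,2n})=O\Big(\frac{\omega^2+\log\log n}{\log n}\Big).$$

By Proposition 2, the width in item 1 is optimal up to a factor of $2+o(1)$. For odd $n$, no width makes the error smaller than an inverse polynomial.

Merging limits what additional width can achieve. Let $H$ denote entropy in nats.

**Theorem 9.**

1. For every $q\in\mathcal U_{n,\infty}$ and every $m\ge1$,
$$d(q,\mathcal U_{n,m})\le\frac{2(H(q)+1)}{\sqrt m}.$$
For $n\ge4$ this is at most $2n/\sqrt m$.
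2. There are $c,\varepsilon_0>0$ such that, for large $n$ and $m\le cn^{4/3}/\log n$, some $q\in\mathcal U_{n,\infty}$ has $d(q,\mathcal U_{n,m})>\varepsilon_0$.

Let $D(p\|\mathcal M)=\inf_{q\in\mathcal M}D(p\|q)$, measured in bits. For an RBM with $m<2^{n-1}$ hidden units, this error is at most $n-1-\lfloor\log_2(m+1)\rfloor$ [14]. Symmetry alone costs little, since every $p$ is within one bit of $(p+p^-)/2$. Saturation costs almost all $n$ bits.

**Theorem 10.** For all $n\ge2$ and $1\le m\le\infty$,
$$n-6\log_2n-C\ \le\ \sup_pD(p\|\mathcal U_{n,m})\ \le\ n-\log_2n+1.$$

## 5 Discussion

Counting strong modes does not locate the limits of this model. Parity has the largest possible number of isolated modes, yet linear width approximates it. Other targets remain almost $n$ bits away at infinite width. The universality result of [3] therefore depends essentially on biased hidden units.

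Lemma 6 holds for every kernel. So in a directed network of any depth with $n$ visible bits, a top layer of fair coins can be reduced to $O(n^2/\varepsilon^2)$ units at error $\varepsilon$.

Several quantities are not determined here. The exponent of the saturation width lies between $4/3$ and $2$. The coefficient of $\log_2n$ in Theorem 10 lies between $1$ and $6$. We also do not know the best exponent in Theorem 8, or whether $\pi_n\in\mathcal U_{n,\infty}$ for even $n\ge6$.

## Appendix: Proofs

Densities and norms of functions on a cube refer to the uniform measure. We use the following standard facts.

- **(F1)** [15] If $W_k$ is the sum of the squared Walsh coefficients of $f$ of degree $k$, then $\sum_k\tau^kW_k\le\|f\|_{1+\tau}^2$ for $0\le\tau\le1$. A polynomial $P$ of degree four satisfies $\|P\|_4\le9\|P\|_2$.
- **(F2)** [16] A class of $[0,1]$-valued functions of pseudo-dimension $k$ has an $\varepsilon$-cover in $L^1$ of size at most $e(k+1)(2e/\varepsilon)^k$. Affine functions of $m$ variables, composed with a fixed increasing function, have pseudo-dimension at most $m+1$.
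- **(F3)** [17] Let $A$ be uniform among $M\times n$ matrices with orthonormal columns, $n\le M/16$. A function of $A$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $2e^{-cMt^2}$. One can write $A=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. The least singular value of $\Gamma$ is at least $\sqrt M/2$ with probability $1-o(1)$. Chevet's inequality gives $\mathbb E\|\Gamma\|_{\ell_2\to\ell_3}\le C(\sqrt n+M^{1/3})$.
- **(F4)** (Local limit theorem.) If $Z\sim\mathrm{Bin}(k,\frac12)$ and $\Xi$ is independent and uniform on $[0,1)$, then $Z+\Xi$ is within $O(k^{-1/2})$ of $N(k/2,k/4)$ in total variation.

### Means of zonoset tuples

**Proof of Proposition 2.** By continuity it suffices to consider $q$ with finite parameters $(A,b)$.

1. Substituting $-x$ for $x$ shows that $q^-$ has parameters $(A,-b)$. With $X=xA$, coupling the coordinates separately gives
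$$d(q,q^-)\le\tfrac12\sum_i\mathbb E\,|\tanh(X_i+b_i)-\tanh(X_i-b_i)|.$$
The $i$th difference always has the sign of $b_i$, and its mean is $2\mathbb E_qv_i$. This proves the inequality. For odd $n\ge3$, the distribution $\pi_n$ has mean zero and $d(\pi_n,\pi_n^-)=1$. So $\varepsilon=d(q,\pi_n)$ satisfies $1-2\varepsilon\le2n\varepsilon$.

2. Let $\chi(v)=\prod_iv_i$. A product distribution with means $\mu_i$ has $|\mathbb E\chi|=\prod_i|\mu_i|\le\prod_i\frac{1+|\mu_i|}2$, which is its largest probability. Let $Y$ consist of one most probable state for each row of the kernel. With $\varepsilon=d(q,\pi_n)$,
$$1-2\varepsilon\le|\mathbb E_q\chi|\le q(Y)\le2^{m-n+1}+\varepsilon.$$
If $\varepsilon<1/6$, this forces $2^{m-n+1}>1/2$. ∎

### Hiding threshold functions among coins

**Proof of Lemma 4.** Index the functions by the leaves of a complete binary tree of height $D=\log_2a$, and the pairs $(s_\nu,s'_\nu)$ by its internal nodes. For a leaf $i$ with ancestors $\nu_1,\dots,\nu_D$, listed upwards, put
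$$I_i=\sum_{j=1}^D2^{D-j}\,\frac{s_{\nu_j}\pm s'_{\nu_j}}2.$$
The sign is $+$ if $i$ lies on the left side of $\nu_j$, and $-$ otherwise. Each fraction is $0$ or $s_{\nu_j}$, and the first nonzero one determines the sign of $I_i$. The fraction of $\nu$ vanishes on exactly one side of $\nu$, and $s_\nu s'_\nu$ determines which.

Say that a leaf *survives* an ancestor if all its fractions up to that ancestor vanish. By induction on the height, exactly one leaf survives each node $\nu$. Indeed, of the two leaves arriving from its children, one survives and the other receives the sign $s_\nu$.

Thus $J$ is the leaf that survives the root, and the other leaves are in bijection with the internal nodes. Both $J$ and this bijection depend only on the products $s_\nu s'_\nu$, which are coins independent of $s$. Following them down from the root leads to $J$, so $J$ is uniform. ∎

**Proof of Proposition 5.** The network uses at most $2(a-1)L+(n-aL)+Gr+L\le2n$ coins. So its output law $q$ lies in $\mathcal U_{n,2n}$. By (3), $p$ is the average of $q$ over all coordinate permutations.

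*Step 1: freezing the comparison.* Let $Q_\xi$ be the output law when $S+U$ in (2) is replaced by a constant $\xi$. In this frozen network the groups and the remaining units are independent, and $|v|=S+t(\xi)$ with $t=\sum_gt_g$. The two networks agree when $S+U=\xi$. Hence
$$\Pr(v,\ S=j\mid U)=Q_{j+U}(v)\,\mathbf 1\{|v|=j+t(j+U)\}. \tag{4}$$

Fix $\xi$ such that the $t_g(\xi)$ differ by at most one. Put $\mu_g=2t_g(\xi)/\ell-1$ and $\mu=\mu_1$, so that $|\mu_g-\mu|\le2/\ell$. Let $P_\xi$ be the law of $n$ independent signs of mean $\mu/a$.

*Step 2: one group.* By Lemma 4, a slot with a fixed token $z$ has density $1+z\bar v$, where $\bar v$ is the average of its $a$ entries. The densities of group $g$ under $Q_\xi$ and $P_\xi$ are therefore
$$f=\mathbb E_{y_g}\prod_k(1+z_k\bar v_k),\qquad f_0=\prod_i(1+\mu v_i/a).$$
Since $k\oplus y_g$ is uniform, each token $z_k$ has mean $\mu_g$. So $f$ and $f_0$ have constant term $1$, and their linear coefficients are $\mu_g/a$ and $\mu/a$. All their coefficients of degree $j$ are at most $a^{-j}$ in absolute value. As $\ell\le a$,
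$$\|f-f_0\|_2^2\le\frac4{a\ell}+4\sum_{j\ge2}\binom{a\ell}ja^{-2j}\le\frac4{a\ell}+\frac{4\ell^2}{a^2}.$$

Pointwise, $(\sqrt f-\sqrt{f_0})^2\le e^2(f-f_0)^2+\mathbf 1\{f_0<e^{-2}\}$. Also $\ln f_0\ge\frac\mu a\sum_iv_i-1$. By Hoeffding's inequality, the event $f_0<e^{-2}$ has uniform measure at most $e^{-a/(2\ell)}=O(\ell^2/a^2)$. Thus
$$\|\sqrt f-\sqrt{f_0}\|_2^2=O\big(G/n+\ell^2/a^2\big).$$

*Step 3: one slice.* Each of the fewer than $a\ell$ remaining units contributes at most $a^{-2}$ to the squared Hellinger distance. Split the visible units into two parts of size at least $n/4$, without splitting a group. Write $Q_\xi=Q'\otimes Q''$ and $P_\xi=P'\otimes P''$ accordingly. Squared Hellinger distance is subadditive over products, so $d(Q',P')$ and $d(Q'',P'')$ are $O(\eta)$. We have
$$Q_\xi-P_\xi=(Q'-P')\otimes Q''+P'\otimes(Q''-P'').$$

Under $Q''$, the weight is a constant plus a sum of at least $n/8$ coins. Under $P'$, it is binomial with success probability in $[\frac14,\frac34]$. In both cases each value has probability $O(n^{-1/2})$. Therefore, for every $w$,
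$$\sum_{|v|=w}|Q_\xi(v)-P_\xi(v)|=O(\eta/\sqrt n).$$

*Step 4: summing.* In (4), replace $Q_{j+U}$ by $P_{j+U}$ for the $O(\omega\sqrt n)$ values of $j$ with $|j-\mathbb ES|\le\omega\sqrt n$. Drop the other values, whose total probability is at most $2e^{-2\omega^2}$. Summing over $j$ and averaging over $U$ gives a permutation-invariant function $F$ with
$$\sum_v|q(v)-F(v)|\le2e^{-2\omega^2}+O(\omega\eta).$$
Averaging over permutations gives the same bound with $p$ in place of $q$. The triangle inequality finishes the proof. ∎

### Merging hidden units

**Proof of Lemma 6.** Let $f(x)=K(x,v)\in[0,1]$, with $W_k$ as in (F1), and put $\alpha=q(v)$. For fixed $s$, the random signs make $x$ uniform. Hence $\mathbb Eq'(v)=\alpha$.

For two fixed inputs $s,\tilde s$, the pairs $(x_j,\tilde x_j)$ are independent, with uniform marginals and correlation $\rho=\langle s,\tilde s\rangle/m$. So $\mathbb Eq'(v)^2=\sum_kW_k\,\mathbb E\rho^k$, where $\rho$ is an average of $m$ independent uniform signs. It follows that
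$$\frac{\operatorname{Var}q'(v)}{\alpha^2}\le\mathbb E\,\Psi(|\rho|),\qquad\text{where }\Psi(\tau)=\alpha^{-2}\sum_{k\ge2}\tau^kW_k.$$

By (F1), $\Psi(\tau)\le\alpha^{2/(1+\tau)-2}\le e^{2\lambda\tau}$. For $\tau\le1/\lambda$ we also have $\Psi(\tau)\le(\lambda\tau)^2\Psi(1/\lambda)\le e^2(\lambda\tau)^2$. Together these give $\Psi(\tau)\le4(\cosh(2\lambda\tau)-1)$ on $[0,1]$. Finally,
$$\mathbb E\cosh(2\lambda\rho)-1\le e^{2\lambda^2/m}-1\le4\lambda^2/m.\qquad∎$$

**Proof of Proposition 7.** Put $\kappa=n/M$, so that $M\kappa^4\le1$ and $M\kappa^4\to1$. Take $A$ as in (F3), with rows $w_j$, and take $b=0$. The visible density is
$$f_A(v)=\mathbb E_x\prod_i(1+v_i\tanh X_i),\qquad X=xA.$$

*Step 1: $\mathbb E\|f_A\|_2^2=O(1)$.* For independent inputs $x,x'$ we have $\|f_A\|_2^2=\mathbb E_{x,x'}\Pi$, where
$$\Pi=\prod_i(1+\tanh X_i\tanh X'_i)\in[0,2^n].$$
For random $A$, the law of $(X,X')$ depends on $x,x'$ only through $\rho=\langle x,x'\rangle/M$.

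We compare with a reference model in which $x,x'$ are independent and uniform on the sphere of radius $\sqrt M$. There $X$ and $X'$ are independent and invariant under sign changes of coordinates, so $\mathbb E\Pi=1$. In that model $\rho$ has density $\phi_M(\rho)\asymp\sqrt M(1-\rho^2)^{(M-3)/2}$. Given $(X,X')$, it equals $\gamma+\beta\rho'$, where $\rho'$ has density $\phi_{M-n}$ and
$$\gamma=\langle X,X'\rangle/M,\qquad\beta^2=(1-\|X\|^2/M)(1-\|X'\|^2/M).$$

Return to binary inputs. For large $C$, each of the events $\|X\|^2>Cn$, $\|X'\|^2>Cn$ and $\rho^2>C\kappa$ has probability at most $2^{-n}$. They contribute $O(1)$ to $\mathbb E\Pi$, and we discard them. On the rest, $|\gamma|\le C\kappa$ and $\beta=1-o(1)$.

Bayes' formula holds for every $\rho$ by continuity. It shows that the remaining measure of $(X,X')$ has the following density relative to the reference law:
$$\sum_{\rho^2\le C\kappa}\Pr(\rho)\,\frac{\phi_{M-n}((\rho-\gamma)/\beta)}{\beta\,\phi_M(\rho)}\ \le\ \frac{C'}{\sqrt M}\sum_{\rho^2\le C\kappa}e^{M\rho^4-M(\rho-\gamma)^2/4}.$$
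Here $\rho$ runs over a grid of spacing $2/M$, and we used Stirling's bound $\Pr(\rho)=O(M^{-1/2}e^{-M\rho^2/2})$.

For large $n$ we have $\rho^4\le8\gamma^4+(\rho-\gamma)^2/8$ in this range, and $M\gamma^4=O(1)$. So the density is $O(1)$, and so is $\mathbb E\Pi$.

*Step 2: good matrices.* Call $A$ *good* if
$$\|f_A\|_2\le C,\qquad\max_{j,i}|A_{ji}|\le\zeta:=C\sqrt{\ln n/M},\qquad\|A\|_{\ell_2\to\ell_3}\le C\sqrt\kappa.$$
By Step 1 and (F3), a large $C$ makes $A$ good with probability at least $1/2$. The last condition implies $\|w_j\|\le C\sqrt\kappa$. Put $T_A=\sum_jw_j^{\otimes4}$. Since $\sum_j\|w_j\|^2=n$,
$$\|T_A\|^2=\sum_{j,k}\langle w_j,w_k\rangle^4\ge\sum_j\|w_j\|^8\ge M\kappa^4=1-o(1).$$

Fix a good $A'$, and let $F(A)=\sum_j\max_k|\langle w_j,w'_k\rangle|$. This is a maximum of $(2M)^M$ linear functions of $A$, each with mean zero and Lipschitz constant $O(\sqrt n)$. So for fixed $\delta>0$ and large $n$, (F3) gives $\Pr(F(A)>\delta n)\le e^{-c\delta^2Mn}$. If $A$ is good and $F(A)\le\delta n$, then
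$$\langle T_A,T_{A'}\rangle\le F(A)\max_j\sum_k|\langle w_j,w'_k\rangle|^3\le\delta n\,C^6\kappa^3\le\delta C^6.$$
Take $\delta=1/(4C^6)$. Greedy selection now yields $e^{c'Mn}$ good matrices with $\|T_A-T_{A'}\|\ge1$ for every pair.

*Step 3: the tensor is visible.* Let $A$ be good. Fix a set $I$ of four distinct indices, and let $\Phi(X)=\prod_{i\in I}\tanh X_i$. The Walsh coefficient $\hat f_A(I)$ is $\mathbb E\Phi(X)$.

Replace the $x_j$ by standard Gaussians one at a time, and expand $\Phi$ to order five. The first five moments of a sign and a Gaussian agree except for the fourth, where they are $1$ and $3$. The final vector $Z$ is standard Gaussian, so $\mathbb E\Phi(Z)=0$. Thus
$$\hat f_A(I)=-\tfrac1{12}\sum_j\mathbb E\,\partial_{w_j}^4\Phi(Y_j)+O(M\zeta^6),$$
where $Y_j$ is the $j$th intermediate sum with its $j$th term omitted.

The derivatives of $\partial_{w_j}^4\Phi$ of order at most four are $O(\zeta^4)$. By the same replacement argument, changing $Y_j$ to $Z$ changes the $j$th term by $O(M\zeta^8+\zeta^6)$. Even-order derivatives of $\tanh$ have Gaussian mean zero. So with $\alpha=\mathbb E\tanh'(Z_1)>0$,
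$$\hat f_A(I)=-2\alpha^4\,(T_A)_I+O(M^{-2}\log^4n).$$

The squared errors sum to $O(n^4M^{-4}\log^8n)=o(1)$. The entries of $T_A$ with a repeated index have total square at most
$$6\sum_i\big\|A^\top\operatorname{diag}(A_{1i}^2,\dots,A_{Mi}^2)A\big\|_F^2\le6n^2\zeta^4=o(1).$$
Hence, for two selected matrices, the degree-four part $P$ of $f=f_A-f_{A'}$ satisfies $\|P\|_2\ge c$. By Hölder's inequality and (F1),
$$\|P\|_2^2=\langle f,P\rangle\le\|f\|_{4/3}\|P\|_4\le9\,\|f\|_1^{1/2}\|f\|_2^{1/2}\|P\|_2.$$
Since $\|f\|_2\le2C$, the norm $\|f\|_1$ is bounded below by a positive constant. ∎

### Expressive power and approximation errors

**Proof of Theorem 8.** We may assume that $n$ is large. The distance between two exchangeable distributions equals the distance between the laws of their weights.

*Items 1 and 2.* Put $\omega=\sqrt{\ln n}$. Choose powers of two $a\in[\sqrt n/(16\omega),\sqrt n/(8\omega)]$ and $\ell\in[n^{1/6},2n^{1/6}]$. Then
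$$G\asymp\omega n^{1/3},\qquad L\ge4\omega\sqrt n,\qquad\eta^2=O(\omega^3n^{-1/3}).$$
Let $V$ be an integer-valued affine function of at most $L$ further coins, and set
$$U=-V,\qquad\theta_g(k)=1-g-G\sum_{j=1}^r2^{j-1}k_j.$$
These thresholds are $0,-1,\dots,1-L$, dealt cyclically to the groups. So the $t_g$ always differ by at most one.

The weight (3) equals $V$ when $0\le V-S\le L$. This holds if both $|V-n/2|$ and $|S-\mathbb ES|$ are at most $\omega\sqrt n$. By Proposition 5, the exchangeable distribution with weight $V$ is within
$$\Pr(|V-n/2|>\omega\sqrt n)+O(n^{-1/6}\log^2n) \tag{5}$$
of $\mathcal U_{n,2n}$. A constant $V$ gives item 2.

For item 1, choose a power of two $R\asymp n^{1/3}$, and let $N=\lfloor n/(4R^2)\rfloor\asymp n^{1/3}$. With $Z\sim\mathrm{Bin}(N,\frac12)$ and $\Xi$ as in (F4), put
$$V=2RZ+2\lfloor R\Xi\rfloor+2\lfloor n/4-RN/2\rfloor.$$
This is an affine function of $N+\log_2R\le L$ coins.

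We have $V=2\lfloor Y/2\rfloor$, where $Y=2R(Z+\Xi)+2\lfloor n/4-RN/2\rfloor$. By (F4), $Y$ is within $O(n^{-1/6})$ of a Gaussian $Y_0$ with mean $n/2$ and variance $n/4$. The weight under $\pi_n$ is $\mathrm{Bin}(n-1,\frac12)$ rounded up to an even integer. By (F4) again, it is within $O(n^{-1/2})$ of $2\lfloor Y_0/2\rfloor$. So the two weight laws differ by $O(n^{-1/6})$, and the first term of (5) is also $O(n^{-1/6})$.

*Item 3.* We may assume $\sqrt{\ln\ln n}\le\omega\le\sqrt{\ln n}$. Let $N=\lfloor\frac1{10}\log_2n\rfloor$ and $r=N+1$. Take the largest power of two $a$ for which $GN\ge2\omega\sqrt n$. Then $G\asymp\omega\sqrt n/\log n$, $\ell\asymp n^{0.1}$ and $a=n^{0.4+o(1)}$. Hence $\eta=O(\omega/\log n)$.

With $E=\lceil\log_2n\rceil$ and further coins $\epsilon_j\in\{\pm1\}$, put
$$U=-\mathbb ES+\sum_{j=2}^{E+1}2^{-j}\epsilon_j,\qquad X=S+U.$$
The variable $X$ is symmetric and never zero, and its atoms have mass at most $1/n$. Moreover, $S-\mathbb ES$ is an odd nondecreasing function of $X$.

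Let $F$ be the distribution function of $\big||v|-n/2\big|$ under $p$. Define an odd function $\psi$ on the values of $X$ by $\psi(\xi)=-F^{-1}(\Pr(|X|\le\xi))$ for $\xi>0$. Since $p=p^-$, the variable $n/2+\psi(X)$ takes each weight with its probability under $p$, up to $O(1/n)$. The total error is $O(\omega/\sqrt n)$.

The function $\tau(X)=\psi(X)-(S-\mathbb ES)$ is odd and nonincreasing. It is integer-valued because $L$ is even. On the window $|S-\mathbb ES|\le\omega\sqrt n$ it satisfies $|\tau|\le2\omega\sqrt n\le GN$. So there are numbers $0<\gamma_1\le\dots\le\gamma_{GN}$, none a value of $|X|$, such that on this window
$$\tau(\xi)=-\operatorname{sgn}(\xi)\,\#\{j:\gamma_j<|\xi|\}.$$

Deal these numbers cyclically to the groups. Let $R$ exceed all of them and all values of $|X|$. If group $g$ receives $\gamma'_1,\dots,\gamma'_N$, define
$$\theta_g(k_0,\dots,k_N)=\sum_{i=1}^Nk_i(R+\gamma'_i)-R-k_0\Big(\sum_{i=1}^N(R+\gamma'_i)-2R\Big).$$
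Complementing $k$ negates $\theta_g(k)$. For $k_0=0$, the value is $-R$ at zero, $\gamma'_i$ at the $i$th unit vector, and more than $R$ elsewhere. So the values of $\theta_g$ are symmetric about zero, and those in $(-R,R)$ are exactly the $\pm\gamma'_i$. Therefore
$$t_g(X)=\ell/2-\operatorname{sgn}(X)\,\#\{i:\gamma'_i<|X|\}.$$

These counts differ by at most one. On the window, the weight (3) is $S+L/2+\tau(X)=n/2+\psi(X)$. Proposition 5 gives a total error of $O(e^{-2\omega^2}+\omega^2/\log n)$. ∎

**Proof of Theorem 9.**

1. By compactness and continuity, it suffices to treat $q\in u\cdot\mathcal K_{M,n}$. For $q(v)>0$, take $\lambda=1+\ln(1/q(v))$. We claim that
$$\mathbb E|q'(v)-q(v)|\le4\lambda q(v)/\sqrt m.$$
For $m\ge2\lambda^2$ this follows from Lemma 6. Otherwise it follows from $\mathbb E|q'(v)-q(v)|\le2q(v)$. Summing over $v$ gives $\mathbb E\,d(q,q')\le2(H(q)+1)/\sqrt m$, so some merging achieves this bound.

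2. The distance between two elements of $u\cdot\mathcal K_{m,n}$ is at most the sum, over the visible units, of the $L^1$ distances between their activation probabilities. By (F2), for fixed $\varepsilon_0$ the set $\mathcal U_{n,m}$ has an $\varepsilon_0$-cover of size $e^{O(mn\log n)}$.

    Take $\varepsilon_0=\varepsilon_1/5$. Suppose that all the distributions of Proposition 7 are within $\varepsilon_0$ of $\mathcal U_{n,m}$. Then their nearest points in the cover are distinct, so $mn\log n=\Omega(Mn)$. ∎

**Proof of Theorem 10.** *Upper bound.* Let $y$ be a most probable state of $p$, and put $t=p(y)$. The entropy of $p$ is at least $\log_2(1/t)$ bits. The distribution $q=(u+\delta_y)/2$ lies in $\mathcal U_{n,1}$, and
$$D(p\|q)\le n+1-nt-\log_2(1/t)\le n+1-\log_2n,$$
because $nt\ge\log_2(nt)$.

*Lower bound.* Let $m_0=128n^2$. For a kernel in $\mathcal K_{m_0,n}$, clip each natural parameter $(hW+B)_i$ to $[-n,n]$ and round it down to a multiple of $1/n$. Each unit's conditional probabilities are at most $e^{1/n}$ times the rounded ones. So its mean $q'$ satisfies $q'\le e\bar q$, where $\bar q$ is the mean of the rounded rows.

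The rounded parameters of one unit are determined by $2^{m_0}(2n^2+1)$ linear inequalities in $m_0+1$ variables. By the Sauer–Shelah lemma, there are $e^{O(n^4)}$ possibilities for each unit. Hence there are $e^{O(n^5)}$ possible distributions $\bar q$.

Draw $N=n^6$ independent uniform states $v^1,\dots,v^N$. For each $\bar q$ and each $k\in\{0,\dots,n\}$, the set $\{v:\bar q(v)\ge2^{k-n}/(2e)\}$ has uniform measure at most $6\cdot2^{-k}$. A binomial variable exceeds twice its mean by $t$ with probability at most $e^{-t}$. A union bound therefore gives a sample such that, for all $\bar q$ and $k$,
$$\#\{i:\bar q(v^i)\ge2^{k-n}/(2e)\}\le12N2^{-k}+Cn^5. \tag{6}$$
Let $p$ be its empirical distribution.

Now take $q\in u\cdot\mathcal K_{M,n}$ for any $M$, fix $k$, and merge down to $m_0$ hidden units. If $q(v)\ge2^{k-n}$, then Lemma 6 with $\lambda=n$ and Chebyshev's inequality give $q'(v)\ge q(v)/2$ with probability at least $1/2$. So some merging achieves this for at least half of the indices $i$ with $q(v^i)\ge2^{k-n}$. By (6),
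$$\#\{i:q(v^i)\ge2^{k-n}\}\le24N2^{-k}+2Cn^5.$$
Summing over $k$ gives
$$\frac1N\sum_i\log_2\big(2^nq(v^i)\big)\le\frac1N\sum_{k=0}^n\#\{i:q(v^i)\ge2^{k-n}\}=O(1).$$
The entropy of $p$ is at most $6\log_2n$ bits. Therefore $D(p\|q)\ge n-6\log_2n-O(1)$. By continuity, the same holds for every $q\in\mathcal U_{n,\infty}$. ∎
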